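# Learning Threshold Functions in the Presence of Arbitrary Irrelevant Attributes in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether decision lists, and threshold functions with unrestricted weights, can be learned attribute-efficiently in polynomial time without membership queries. We show that they can, provided that the assignments to the irrelevant attributes arrive in random order. An adaptive adversary may choose the relevant attributes, and the irrelevant attributes may depend on one another in any way.

For every fixed $d$, we learn polynomial threshold functions of degree $d$ on $r$ out of $n$ attributes with $\mathrm{poly}(r)\log n$ mistakes. With infinitely many attributes, at most $m$ of which are present in each instance, the bound is $\mathrm{poly}(r)\log m$. We also obtain PAC algorithms, with or without Massart noise, that use $\mathrm{poly}(r/\varepsilon)\log n$ examples under any distribution in which the block of irrelevant attributes is independent of the relevant attributes and the label. No margin, concentration or conditioning assumption is placed on either block.

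## 1 Introduction

A threshold function of $r$ known attributes can be learned in polynomial time with $\mathrm{poly}(r)$ mistakes [15]. If those attributes are hidden among $n$, the halving algorithm makes $\mathrm{poly}(r)\log n$ mistakes, but it does not run in polynomial time. Whether one algorithm can have both properties is an old question. Blum [2] and Valiant [16] raised it for decision lists, and it has also been posed for general halfspaces [10].

Littlestone's Winnow [13] has both properties when the weights are small, but on decision lists its bound is exponential in $r$. Klivans and Servedio [12] learn decision lists with $2^{\tilde O(r^{1/3})}\log n$ mistakes in time $n^{\tilde O(r^{1/3})}$. Blum, Hellerstein and Littlestone [4] showed that membership queries remove the difficulty for every learnable class closed under projection and embedding. Their learner works with the relevant attributes found so far, and uses queries to find another when these prove insufficient. They ask which classes are learnable attribute-efficiently without queries, with finitely or infinitely many attributes.

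In this paper we show that, for polynomial threshold functions, the learner's own mistakes can replace the queries. The one requirement is that the irrelevant attributes not be coordinated with the relevant ones.

### 1.1 The models

Attributes take values in $\{0,1\}$ and labels in $\{-1,+1\}$. In each trial the learner receives an instance, predicts its label, and is then told the label. In the mistake bound model MB, an instance is a vector of $n$ bits. In the infinite attribute model IMB [2], it is a list of the attributes that equal 1. We let $m\ge2$ bound the number of ones in an instance, so that in MB we may take $m=n$. Following [4], a learner is *strongly attribute-efficient* if it makes at most $\mathrm{poly}(r)\log n$ mistakes in MB, or $\mathrm{poly}(r)\log m$ in IMB.

Let $R$ be an unknown set of at most $r$ attributes containing all those on which the target depends. The *background* of an instance is its assignment to the attributes outside $R$. We say that a sequence of trials has a *shuffled background* if it is produced as follows.

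- In each trial an adversary chooses the assignment to $R$ and supplies the label. It knows the target, the algorithm and all earlier predictions, but it does not see the backgrounds.
- The backgrounds $b_1,b_2,\dots$ are independent of the adversary's coins and are *exchangeable*: permuting finitely many of them does not change their joint distribution.

For example, the backgrounds may be independent draws from any unknown distribution. Alternatively, a second adversary may write down any list of backgrounds, which is then put in random order. Irrelevant attributes that are tied to the relevant ones may be counted as part of $R$.

In the PAC model we make the corresponding assumption: the background is independent of the pair consisting of the assignment to $R$ and the label. Both marginal distributions are arbitrary and unknown.

### 1.2 Informal statement of results

Our main result, Theorem 1, is that with a shuffled background, polynomial threshold functions of any fixed degree $d$ are strongly attribute-efficiently learnable in polynomial time, in both MB and IMB. This covers decision lists, $d$-decision lists and halfspaces with arbitrary real weights. It also covers $b$-bit numerical attributes, with $rb$ in place of $r$. If $r$ is known, each wrong label costs only $\mathrm{poly}(r)$ further mistakes.

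In the PAC model we obtain a proper learner whose hypothesis uses only attributes of $R$ (Corollary 3). We also obtain an attribute-efficient learner that tolerates Massart noise at any rate below $1/2$ (Theorem 7).

Earlier positive results for large weights restrict the distribution of the relevant attributes. They assume that it is unconcentrated [14], isotropic log-concave [18], or Gaussian [17]. Some of those conditions allow dependence between the two blocks, and so are incomparable with ours. The query bounds of [11] concern product distributions and have constants that depend on the target. Independence of the two blocks is known in statistics as partial orthogonality, and is used there together with a lower bound on the marginal signal of each relevant variable [8].

Our setting has no such signal, since every relevant attribute may have exponentially small correlation with the label. Nor can we recognize the relevant attributes just by their being dependent on one another, since the background may contain any number of imitations of them.

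We instead group the attributes into clusters. Within each cluster we discard a few outlying examples and orthogonalize, which magnifies dependencies that were too small to detect. We merge clusters that are found to be dependent, and repeat. The labels belong to a special cluster, whose attributes are the ones we will output. Shuffling ensures that no merge crosses the boundary of $R$. The main step is to prove that some merge is always available until the special cluster explains the labels.

Several ingredients have earlier sources. The outer loop of Section 3 follows the query algorithms of [1, 4]. Outlier removal is due to [3, 7]. Agglomerative clustering by canonical correlations was proposed for sparse regression in [5]. The peeling step of Section 5 is from [6].

We do not settle the fully adversarial question, in which the background may be chosen as a function of the relevant attributes. We have also not optimized the polynomials: the exponent of $r$ is $O(d^3)$, with a large constant. It would be interesting to know whether it suffices for the two blocks to be independent given the label.

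## 2 Additional Definitions

The degree $d\ge1$ is fixed throughout, and all polynomial bounds may depend on it. We assume $r\ge1$ and $0<\varepsilon,\delta\le1/2$.

A function $f$ is a *threshold function over $S$* if some real multilinear polynomial $p$ of degree at most $d$ in the attributes of $S$ satisfies $f(x)p(x)>0$ for all $x$. We write $\Phi_S(x)$ for the vector of monomials of degree at most $d$ in $S$, in a fixed order beginning with the constant 1. For $|S|\le r$ its dimension is at most
$$N=(r+1)^d .$$
By Sauer's lemma there are at most $(2^r+1)^N$ threshold functions over $R$.

We use the theorem of Maass and Turán [15] that halfspaces over $\{0,1\}^N$ can be learned by a deterministic polynomial-time algorithm with $\mathrm{poly}(N)$ mistakes. Applied to $\Phi_S$, it gives an algorithm $\mathcal A_S$ for threshold functions over $S$ with a mistake bound $M=\mathrm{poly}(r)$. We update $\mathcal A_S$ only on its mistakes. If inconsistent data make it halt or exceed its time bound, it predicts $+1$. Thus no threshold function over $S$ agrees with all the examples in a run of $M+1$ mistakes.

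A *sample* is a list of $T$ rows $(x_t,y_t)$. An attribute *occurs* if it is 1 in some row, and $\nu$ denotes the number of attributes that occur. A random sample is *shuffled* if its distribution is unchanged when the backgrounds are permuted among the rows, leaving the labels and the assignments to $R$ in place.

For $g\in\mathbb R^T$ we write $\langle g\rangle=\frac1T\sum_t g_t$. Products of such vectors are taken entry by entry.

## 3 Transformation of a selection algorithm

**Theorem 1** *There are deterministic algorithms for the MB and IMB models and a polynomial $q$ with the following property. Suppose the target is a threshold function over $R$, where $|R|\le r$, and the background is shuffled. Then each of the following holds with probability at least $1-\delta$.*

*(a) If all labels are correct, the algorithm, given only $\delta$, makes at most $q(r)\log(m/\delta)$ mistakes.*

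*(b) If at most $k$ labels are wrong, the algorithm, given $r$ and $\delta$, makes at most $q(r)(\log(m/\delta)+k)$ mistakes.*

*On these events the time per trial is polynomial in $r$, the length of the longest instance, and $\log((k+1)/\delta)$, where $k=0$ in (a).*

The theorem rests on an algorithm that selects attributes from a sample.

**Lemma 2** *There are a deterministic polynomial-time algorithm SELECT and a number $Q=\mathrm{poly}(r/\varepsilon)$ with the following property. Given $r$, $\varepsilon$ and a shuffled sample, SELECT outputs a set $S$. With probability at least $1-\delta$, either $T<Q\ln((\nu+2)/\delta)$ or both of the following hold.*

*(i) $S\subseteq R$.*

*(ii) If some threshold function over $R$ errs on at most $T/Q$ rows, then SELECT also outputs a threshold function over $S$ that errs on at most $\varepsilon T$ rows.*

We prove Lemma 2 in Section 4, and first draw its consequences.

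**Proof of Theorem 1 (given Lemma 2):** We begin with (b). Put $\varepsilon=1/(2M+2)$. The learner keeps a set $S$, initially empty, and works in phases $i=1,2,\dots$.

During a phase it predicts with $\mathcal A_S$, restarting it after every $M+1$ mistakes. It stores the examples on which it errs, and these form the sample of the phase. At each restart it checks whether the current sample satisfies
$$T\ge Q\ln\frac{\nu+2}{\delta_{i,T}},\qquad\text{where }\ \delta_{i,T}=\frac{\delta}{4i^2T^2}.$$
If so, it runs SELECT, adds the output to $S$, and begins a new phase with an empty sample. Since $\nu\le mT$, phase $i$ contains at most $\mathrm{poly}(r)\log(mi/\delta)$ mistakes.

Suppose that $S\subseteq R$ at the start of phase $i$. Condition on the adversary's coins and on everything that has happened so far. The remaining backgrounds are still exchangeable.

Imagine continuing the phase without ever calling SELECT. The predictions do not depend on the remaining backgrounds. Hence the adversary's choices and the times of the mistakes are already determined. For each $T$, the first $T$ mistakes, if they occur, therefore form a shuffled sample, and Lemma 2 applies with $\delta_{i,T}$. Since $\sum_{i,T}\delta_{i,T}<\delta$, with probability at least $1-\delta$ conclusions (i) and (ii) hold at every call. In particular $S\subseteq R$ throughout.

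Consider a completed phase with $T$ mistakes. Every threshold function over $S$ errs on at least one example of each run, and so on at least $T/(M+1)>\varepsilon T$ rows. By (ii), either SELECT returns an attribute outside $S$, or more than $T/Q$ of the stored labels are wrong.

There are at most $r$ phases of the first kind. There are at most $k$ of the second kind, and they contain at most $Qk$ mistakes in all. Allowing for a last, unfinished phase, the total number of mistakes is at most
$$Qk+(r+1)\,\mathrm{poly}(r)\log\frac{m(r+k+1)}{\delta}.$$
This proves the mistake bound in (b). The time bound follows from the bound on the length of a phase.

For (a), run the same algorithm with guesses $r'=1,2,4,\dots$ for $r$, starting afresh each time. Abandon a guess when a phase adds no attribute or makes $|S|>r'$. Whether or not it is large enough, a guess lasts at most $r'+1$ phases and costs $\mathrm{poly}(r')\log(m/\delta)$ mistakes. The analysis above applies to the first guess $r'\ge r$, which is less than $2r$. With probability at least $1-\delta$, that guess is never abandoned. □

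**Corollary 3** *Suppose the background is independent of the assignment to $R$. Then, given $r$, threshold functions over $R$ are PAC learnable in polynomial time from $\mathrm{poly}(r/\varepsilon)\log(n/\delta)$ examples. With probability at least $1-\delta$, the hypothesis has error at most $\varepsilon$ and is a threshold function over a subset of $R$.*

**Proof:** The sample is shuffled and $\nu\le n$. Apply Lemma 2 with $\varepsilon/2$ and $\delta/2$. By Hoeffding's inequality, with probability at least $1-\delta/2$, each of the at most $(2^r+1)^N$ threshold functions over $R$ has true error within $\varepsilon/2$ of its sample error. □

## 4 Selecting Attributes without Queries

We use the following parameters.
$$W=N(N!)^2,\qquad \ell=\lceil N(2+(N+1)\ln(NW))\rceil,\qquad A=N(rN+1)^d,$$
$$D=2d+3,\qquad K=2d+D,\qquad \beta=\left\lceil 2^{d+7}A(r\ell)^D/\varepsilon\right\rceil^2,\qquad \alpha=\ell/\sqrt\beta,$$
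$$\mu=\frac{1}{2A(2\beta)^{d+1}},\qquad \gamma=\frac{\varepsilon\mu}{16K(r+1)^D},\qquad Q=\frac{32}{\gamma^2}\bigl(1+2K(5N^2+r)\bigr).$$
Here $\alpha$ will bound the fraction of outliers in a cluster, $K$ the number of clusters in a test, and $\gamma$ the precision of a test. The quantities $\log W$, $\beta$ and $Q$ are polynomial in $r/\varepsilon$. Direct substitution gives
$$(r+1)(N+1)\alpha\le\varepsilon,\qquad 2(r\alpha)^D+(r+1)^DK\gamma\le\varepsilon\mu/8. \tag{1}$$

We start with a version of the outlier removal lemma of [3, 7]. We include a proof because we need to remove rows in groups, with a bound $\beta$ that does not depend on $T$.

**Lemma 4** *Let $v_1,\dots,v_T$ be the rows of an integer matrix with at most $N$ columns, where $\|v_t\|^2\le W$, and let the rows be partitioned into groups. In polynomial time we can set the rows of at most $\alpha T$ groups to zero, so that every $g$ in the column space of the resulting matrix satisfies*
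$$\max_t g_t^2\le2\beta\langle g^2\rangle. \tag{2}$$
*If the groups are single rows, the procedure commutes with permutations of the rows, and the surviving rows are those satisfying one quadratic inequality in $v_t$.*

**Proof:** Let $\kappa=1/(2\beta(NW)^N)$, and let $H=\kappa I+\frac1T\sum_t v_tv_t^{\top}$ for the current rows. Set to zero every group containing a row with $v_t^{\top}H^{-1}v_t>\beta$. Update $H$, and repeat until there is no such row.

A round that removes $j$ groups replaces $H$ by $H-E$, where $E$ is positive semidefinite and $\mathrm{tr}(H^{-1}E)\ge j\beta/T$. Hence
$$\det(H-E)\le e^{-j\beta/T}\det H .$$
The eigenvalues of $H$ always lie in $[\kappa,\kappa+W]$. Using $\ln(3\beta)\le2\sqrt\beta$, the total number of groups removed is therefore at most
$$\frac{TN}{\beta}\ln\Bigl(1+\frac W\kappa\Bigr)\le\frac{TN}{\beta}\ln\bigl(3\beta(NW)^{N+1}\bigr)\le\frac{T\ell}{\sqrt\beta}=\alpha T .$$

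Now let $g\ne0$ be in the final column space. Write $g_t=w\cdot v_t$ with $w$ in the span of the final rows. By the Cauchy–Schwarz inequality,
$$g_t^2\le\beta\,w^{\top}Hw=\beta\langle g^2\rangle+\beta\kappa\|w\|^2 .$$
Choose a basis of that span from among the rows. Its Gram matrix has determinant at least 1 and trace at most $NW$, so its least eigenvalue is at least $(NW)^{1-N}$. It follows that
$$\max_t g_t^2\ge(NW)^{-N}\|w\|^2=2\beta\kappa\|w\|^2 .$$
The last two displays give (2).

With singleton groups, all rows are treated alike. Since $H$ only decreases, the original value of each removed row also violates $v^{\top}H^{-1}v\le\beta$ for the final $H$. □

After using Lemma 4, apply Gram–Schmidt orthogonalization to the columns in order, drop zero vectors, and scale each remaining vector to have largest absolute entry 1. We call the result the *trimmed basis*. Its members $g$ are rational and pairwise orthogonal, lie in $[-1,1]^T$, and satisfy $\langle g^2\rangle\ge1/(2\beta)$.

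The algorithm maintains disjoint sets of attributes called *clusters*, each of size at most $r$. One of them, $S$, is the *label cluster* and may be empty. The others are *ordinary*. Each cluster has at most $2N^2$ *statistics*, which are vectors in $[-1,1]^T$.

For an ordinary cluster $B$, apply Lemma 4 to the rows $\Phi_B(x_t)$ with singleton groups. Let $o_B$ be the indicator of the removed rows, so that $\langle o_B\rangle\le\alpha$. The first member of the trimmed basis is $1-o_B$. Call the others $z_{B,1},z_{B,2},\dots$. They vanish on the removed rows and have mean zero. On the surviving rows, every coordinate of $\Phi_B$ is a fixed linear combination of 1 and the $z_{B,i}$. The statistics of $B$ are
$$o_B,\qquad z_{B,i},\qquad z_{B,i}z_{B,j}.$$

For the label cluster we call a *fitting procedure*. This is a deterministic polynomial-time procedure that reads only the labels and the attributes of $S$. It either *accepts* $S$, or returns vectors $\varphi_1,\dots,\varphi_\rho$ and $u_1,\dots,u_\rho$ in $[-1,1]^T$, with $\rho\le N$, such that
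$$\langle\varphi_i\varphi_j\rangle=0\ \ (i\ne j),\qquad\langle\varphi_i^2\rangle\ge\frac1{2\beta},\qquad\langle u_i\rangle=0. \tag{3}$$
In that case the statistics of $S$ are the $u_i$ and the $\varphi_i\varphi_j$. We give one fitting procedure at the end of this section and another in Section 5.

A *test of order $j$* consists of $j$ distinct clusters and one statistic $g_i$ from each. It *passes* if
$$\bigl|\langle g_1\cdots g_j\rangle-\langle g_1\rangle\cdots\langle g_j\rangle\bigr|\le(j-1)\gamma .$$
Tests of order 1 always pass. The algorithm SELECT is as follows.

1. *Let $S=\emptyset$, and make each attribute that occurs an ordinary cluster.*
2. *Run the fitting procedure. If it accepts, output $S$ and stop.*
3. *If every test of order at most $K$ passes, output $S$ and stop. Otherwise choose a failing test of least order and merge its clusters. If $S$ is among them, the union becomes the label cluster.*
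4. *If the union has more than $r$ attributes, discard it if it is ordinary, and output $\emptyset$ and stop if it is the label cluster. Go to step 2.*

There are at most $\nu+1$ iterations, each with polynomially many tests. We first show that the merges respect $R$.

**Lemma 5** *Let the sample be shuffled. With probability at least $1-\delta$, either $T<Q\ln((\nu+2)/\delta)$, or throughout the run $S\subseteq R$ and every ordinary cluster is contained in $R$ or disjoint from it. In the latter case no attribute of $R$ is discarded.*

**Proof:** Consider all sets of at most $r$ occurring attributes, whether or not the algorithm forms them. Call a statistic *inner* if it belongs to such a subset of $R$, viewed as either kind of cluster. Call it *outer* if it belongs to such a set disjoint from $R$, viewed as an ordinary cluster. There are at most $4N^2(\nu+1)^r$ statistics in all. We show that with high probability
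$$|\langle gh\rangle-\langle g\rangle\langle h\rangle|\le\gamma \tag{4}$$
for every product $g$ of at most $K$ inner statistics and every product $h$ of at most $K$ outer statistics.

Since the sample is shuffled, we may fix it and then apply a uniformly random permutation $\pi$ to its backgrounds. This leaves $\nu$ and each $g$ unchanged. By Lemma 4, it permutes the entries of each $h$ by $\pi$.

The sum $\sum_tg_th_{\pi(t)}$ has expectation $T\langle g\rangle\langle h\rangle$, and a transposition changes it by at most 4. Azuma's inequality, applied while exposing $\pi(1),\pi(2),\dots$, shows that (4) fails with probability at most $2e^{-\gamma^2T/32}$. There are at most $(5N^2(\nu+1)^r)^{2K}$ pairs $(g,h)$. When $T\ge Q\ln((\nu+2)/\delta)$, the total failure probability is thus at most $\delta$.

Assume (4), and suppose that the clusters have respected $R$ so far. Suppose the test chosen in step 3 has $j_1\ge1$ inner statistics, with product $g$, and $j_2\ge1$ outer statistics, with product $h$. These two smaller tests pass, because the chosen test has least order among those that fail. By (4) and the triangle inequality, the left side of the chosen test is at most
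$$\gamma+(j_1-1)\gamma+(j_2-1)\gamma=(j_1+j_2-1)\gamma .$$
So it passes, which is a contradiction. Each merge therefore stays on one side of $R$, and a union inside $R$ has at most $r$ attributes. □

Next we examine what happens if the algorithm stops in step 3 while the clusters respect $R$. From here on, only the clusters inside $R$ are considered. Let
$$\chi=\prod_B(1-o_B),$$
where $B$ ranges over the ordinary ones, and call row $t$ *good* if $\chi_t=1$. At most $r\alpha T$ rows are not good.

An *index* $a$ consists of a number $i(a)\le\rho$ and a choice of one vector $z_{B,j}$ from each of at most $d$ distinct ordinary clusters. Let $z_a$ be the product of the chosen vectors, the empty product being 1. There are at most $A$ indices.

**Lemma 6** *Suppose every test of order at most $K$ passes. Let $\sum_a|c_a|=1$, and put*
$$P=\sum_ac_a\varphi_{i(a)}z_a,\qquad P'=\sum_ac_au_{i(a)}z_a .$$
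*Then $|P_t|\le1$ for all $t$, $\ \langle\chi P^2\rangle\ge7\mu/8$, and $|\langle\chi P'\rangle|\le\varepsilon\mu/8$.*

**Proof:** The first claim is immediate. For the others, let $\mathbf E$ denote expectation in the experiment where each cluster, including $S$, evaluates its vectors at its own independent uniformly random row.

Let $\psi$ be either $u_{i(a)}z_a$ or $\varphi_{i(a)}\varphi_{i(b)}z_az_b$. It is a product of one statistic of $S$ and one statistic from each of at most $2d$ ordinary clusters. We claim that
$$|\langle\chi\psi\rangle-\mathbf E[\chi\psi]|\le\varepsilon\mu/8. \tag{5}$$

If $B$ appears in $\psi$, then $(1-o_B)\psi=\psi$. We may therefore replace $\chi$ by the product $\chi'$ over the remaining ordinary clusters. For a set $J$ of those clusters, write $o_J=\prod_{B\in J}o_B$. The Bonferroni inequalities give, pointwise,
$$\Bigl|\chi'-\sum_{|J|<D}(-1)^{|J|}o_J\Bigr|\le\sum_{|J|=D}o_J .$$
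Each product $\psi o_J$ with $|J|<D$, and each $o_J$ with $|J|=D$, comes from a test of order at most $K$. Its sample mean is thus within $K\gamma$ of its expectation. There are at most $(r+1)^D$ such sets $J$, and $\mathbf E\sum_{|J|=D}o_J\le(r\alpha)^D$. Since $|\psi|\le1$, the left side of (5) is at most $(r+1)^DK\gamma+2(r\alpha)^D$. Now (5) follows from (1).

By (3), $\mathbf E[\chi u_{i(a)}z_a]=0$. Together with (5), this gives the bound on $\langle\chi P'\rangle$.

If $a\ne b$, then $\mathbf E[\chi\varphi_{i(a)}\varphi_{i(b)}z_az_b]=0$. Indeed, some cluster contributes either a product of two orthogonal vectors or a single vector of mean zero. If $a=b$, the expectation is at least
$$(1-r\alpha)(2\beta)^{-(d+1)}\ge A\mu .$$
Since $\sum_ac_a^2\ge1/A$, we have $\mathbf E[\chi P^2]\ge\mu$. Applying (5) to each pair $(a,b)$ gives $\langle\chi P^2\rangle\ge7\mu/8$. □

It remains to choose a fitting procedure for which $P=P'$ and $P$ is nonnegative on correctly labeled good rows. The two bounds of Lemma 6 will then conflict.

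**Proof of Lemma 2:** The fitting procedure considers the vectors $y_t\Phi_S(x_t)$. It uses linear programming to look for a $w$ having positive inner product with all of them. If there is none, then by Gordan's theorem zero is a convex combination of the vectors.

A basic solution is supported on a group $G$ of at most $N+1$ rows, and its weights are unique up to scaling. By Cramer's rule they can be taken to be positive integers $\lambda_t\le N!$, with
$$\sum_{t\in G}\lambda_ty_t\Phi_S(x_t)=0 .$$
The procedure sets $G$ aside and repeats on the remaining rows, until a suitable $w$ exists. If at most $\varepsilon T$ rows have been set aside, it accepts, and $w$ gives the threshold function required in (ii).

Otherwise there are more than $\varepsilon T/(N+1)$ groups. Put $\lambda_t=0$ outside them. Apply Lemma 4 to the rows $\lambda_ty_t\Phi_S(x_t)$ with these groups, and reset $\lambda_t$ to zero on the groups removed. Return the trimmed basis as both $(\varphi_i)$ and $(u_i)$. Each surviving group still sums to zero, so (3) holds. By (1), more than $r\alpha T$ groups survive.

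Assume that the conclusion of Lemma 5 about the clusters holds. This gives (i). To prove (ii), let $p$ represent a threshold function over $R$ that errs on at most $T/Q$ rows. It suffices to show that SELECT cannot stop in step 3, so suppose that it does.

Set to zero in $p$ the attributes that do not occur. Each remaining monomial is a monomial in $S$ times monomials in at most $d$ ordinary clusters. Multiplied by $\lambda_ty_t$, the first factor is a fixed linear combination of the $\varphi_i$. On good rows, each other factor is a fixed linear combination of 1 and the $z_{B,j}$. Hence there are coefficients $c_a$ such that
$$\lambda_ty_tp(x_t)=P_t\qquad\text{for every good row }t,$$
with $P$ of the form in Lemma 6.

Some good row has $\lambda_t>0$, and $p$ never vanishes, so the $c_a$ are not all zero. Scale $p$ by a positive number so that $\sum_a|c_a|=1$. Here $P'=P$.

On a good row where $p$ agrees with the label we have $0\le P_t\le1$, and so $P_t^2\le P_t$. On every row $P_t^2\le P_t+2$. Lemma 6 now gives
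$$\frac{7\mu}8\le\langle\chi P^2\rangle\le\langle\chi P\rangle+\frac2Q\le\frac\mu8+\frac2Q .$$
This is impossible, because $Q>8/\mu$. □

## 5 Learning Attribute Efficiently with Massart Noise

In this section examples are drawn independently, and $\Pr[y\ne f(x)\mid x]\le\eta$ for a known $\eta<1/2$. Diakonikolas, Gouleakis and Tzamos [6] achieve error $\eta+\varepsilon$ for halfspaces in this setting, with a sample size polynomial in $n$. Used as a fitting procedure, their peeling method becomes attribute-efficient.

**Theorem 7** *Let $f$ be a threshold function over $R$, where $|R|\le r$, and let $\varepsilon\le1/2-\eta$. Suppose the background is independent of the pair consisting of the assignment to $R$ and the label. There is a polynomial-time algorithm that, given $r,\eta,\varepsilon,\delta$, uses $\mathrm{poly}(r/\varepsilon)\log(n/\delta)$ examples. With probability at least $1-\delta$, it outputs a hypothesis that depends only on $R$ and disagrees with the label with probability at most $\eta+3\varepsilon$.*

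**Proof:** Put $\theta=1-2\eta$, so that $\theta\ge2\varepsilon$. We run SELECT with the following fitting procedure. It builds a list of rules and keeps a set $U$ of unclassified rows, initially all of them. It accepts as soon as $|U|\le\varepsilon T$.

In each round it applies Lemma 4, with singleton groups, to the matrix whose row $t$ is $\Phi_S(x_t)$ for $t\in U$ and zero otherwise. Let $\iota$ be the indicator of the surviving rows of $U$, and let $(\varphi_i)$ be the trimmed basis. The procedure uses linear programming to seek $h\in[-1,1]^T$ such that all the vectors
$$u_i=\tfrac12\bigl(y-(\theta-\varepsilon)h\bigr)\varphi_i$$
have mean zero. If it finds one, it returns $(\varphi_i)$ and $(u_i)$, which satisfy (3).

If there is no such $h$, a separating hyperplane gives a vector $g$ in the span of the $\varphi_i$ with $\langle yg\rangle>(\theta-\varepsilon)\langle|g|\rangle$. Scale $g$ so that $\max_t|g_t|=1$. By (2), $\langle|g|\rangle\ge1/(2\beta)$, and therefore
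$$\bigl\langle|g|\,(y\operatorname{sign}g-\theta+2\varepsilon)\bigr\rangle\ge\frac{\varepsilon}{2\beta}.$$
Write $|g_t|=\int_0^1\mathbf 1[|g_t|>\tau]\,d\tau$. For some $\tau$, the same inequality then holds with $|g|$ replaced by the indicator of $G=\{t:|g_t|>\tau\}$. Thus $|G|\ge\varepsilon T/(2\beta)$, and $\operatorname{sign}g$ errs on at most an $\eta+\varepsilon$ fraction of $G$.

On the surviving rows, $g_t=w\cdot\Phi_S(x_t)$ for some $w$. The procedure appends this rule: if $\Phi_S(x)$ satisfies the quadratic inequality of Lemma 4 and $|w\cdot\Phi_S(x)|>\tau$, predict the sign of $w\cdot\Phi_S(x)$. It then removes $G$ from $U$. There are at most $2\beta/\varepsilon$ such rounds. An accepted list, with any default label, has sample error at most $\eta+2\varepsilon$.

For the analysis, consider circuits of size $O(\beta/\varepsilon+r)$ whose inputs are threshold functions over $R$ of degree $2d$. They compute a family $\mathcal G$ of at most $2^{\mathrm{poly}(r/\varepsilon)}$ sets. For each $G\in\mathcal G$, the expectation of $\mathbf 1_G\,(yf-\theta)$ is nonnegative. By Hoeffding's inequality, with probability at least $1-\delta/2$,
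$$\langle\mathbf 1_G\,(yf-\theta)\rangle\ge-\gamma\qquad\text{for all }G\in\mathcal G, \tag{6}$$
and every hypothesis computed by such a circuit has true error within $\varepsilon$ of its sample error. Assume this, and the conclusion of Lemma 5 with $\delta/2$. An accepted list is then such a hypothesis, so it suffices to show that SELECT cannot stop in step 3.

Suppose that it does, and let $p$ represent $f$. As in the proof of Lemma 2, $\iota p$ agrees on good rows with a vector $P$ of the form in Lemma 6. By (1), more than $(\varepsilon-\alpha)T\ge r\alpha T$ rows have $\iota_t=1$. So $P\ne0$, and we may normalize its coefficients. This time
$$P'=\tfrac12\bigl(y-(\theta-\varepsilon)h\bigr)P .$$

For each $\tau\ge0$, the rows with $\chi_t|P_t|>\tau$ are selected by a member of $\mathcal G$. They are defined by the earlier rules, the quadratic inequalities of the clusters, and the condition $p^2>\tau^2$. Integrating (6) over $\tau\in[0,1]$ gives
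$$\langle\chi yP\rangle\ge\theta\langle\chi|P|\rangle-\gamma .$$
Since $|h_t|\le1$ and $|P_t|\ge P_t^2$, it follows that
$$2\langle\chi P'\rangle\ge\varepsilon\langle\chi P^2\rangle-\gamma\ge\frac{7\varepsilon\mu}8-\frac{\varepsilon\mu}{16}.$$
This contradicts the bound $2\langle\chi P'\rangle\le\varepsilon\mu/4$ of Lemma 6. □

## 6 Lower Bounds

The lower bounds of [4] choose the relevant and irrelevant attributes together, so they do not apply directly to a shuffled background. The dependence on $n$ in Theorem 1 is nevertheless optimal.

**Theorem 8** *For every $n\ge2$ and every learner, there are a target depending on one attribute and a sequence with a shuffled background on which the expected number of mistakes is at least $(\log_2n)/16$.*

**Proof:** Let all attributes be independent fair bits, and let the label be given by a uniformly random attribute $j$. Consider a trial $t$ with $2^{t-1}\le n-1$. There are at least $\log_2n$ such trials.

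Let $V$ be the set of attributes that matched the label in every earlier trial. Then
$$\Pr[|V|\ge2]=1-(1-2^{1-t})^{n-1}\ge1/2 .$$
Given what the learner has seen, $j$ is uniform in $V$. If a fraction $\sigma$ of $V$ equals 1 in trial $t$, the learner errs with probability at least $\sigma(1-\sigma)$. Given $V$, this has expectation $(1-1/|V|)/4$, which is at least $1/8$ when $|V|\ge2$.

Each of these trials therefore contributes at least $1/16$ to the expected number of mistakes. Some fixed $j$ does at least as well as the average. □

There is also an obstacle to extending our results to every learnable class that is closed under projection and embedding, as the query transformation of [4] does. The uniform distribution satisfies our independence assumption. Feldman [9] shows that attribute-efficient learning of parities under that distribution is equivalent to decoding high-rate random linear codes from few errors.
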